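# A short proof of the semi-explicit formula for an environmental index of long-memory decay processes

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka and Hamagami (2026) expressed a worst-case environmental index for long-memory population decay as a semi-explicit solution to an infinite-dimensional extended Hamilton–Jacobi–Bellman system. We give a short, self-contained proof of their theorem under their assumptions: the discount rates have a finite mean, the ratio of uncertainty aversion to decay rate is bounded by a constant less than one, and an integrability condition holds at small rates. The equation for the key coefficient becomes monotone after one rearrangement. The extended system, whose supremum is taken at nonnegative states, is obtained by averaging one algebraic identity. The equilibrium property follows from variation of constants and a tangent-line inequality. The proof also shows that no admissible deviation of duration $\varepsilon$ gains more than $m\varepsilon^2/2$, where $m$ is the mean discount rate.

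***Keywords***

Long-memory decay; Environmental index; Time-inconsistent control; Weighted discount; Equilibrium verification

# 1. Introduction

## 1.1 Background and motivation

A population whose parts decay at different exponential rates can decay only algebraically as a whole. Its cumulative impact may then be infinite, while an exponential discount hides the persistence that one wants to measure. Yoshioka and Hamagami (2026)[1] addressed this problem for benthic algae by discounting with a mixture of exponentials and allowing the decay rates to be distorted at a relative entropy cost.

The resulting control problem is time-inconsistent. Such problems are usually treated through equilibrium controls and extended Hamilton–Jacobi–Bellman (HJB) systems (Ekeland and Lazrak, 2010; Björk et al., 2021)[2,3]. Mixtures of exponential discounts have been studied for stopping (Ebert et al., 2020)[4] and irreversible investment (Wei and Wei, 2024)[5], where the objective is decomposed according to the discount rate. Huang and Zhou (2021)[6] characterized equilibria of finite-state Markov chains under an integrable discount and worked out a two-state example. The model in [1] involves a continuum of two-state chains, and its discount need not be integrable when growth is absent.

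The main theorem of [1] is its Proposition 1, and the proof given there is the only one known to us. It has six steps and occupies equations (45)–(108) of that paper. It estimates the derivative of a fixed-point map, matches the coefficients of a guessed solution, and checks that an additional equation is redundant. It then identifies the solution with the objective and, following Mbodji and Pirvu (2025)[7], splits the effect of a perturbation into three terms whose limits are evaluated separately.

## 1.2 Aim and contribution

This paper proves the same theorem, under the same assumptions (stated in **Section 3**), by three observations.

1. After rearrangement, the coefficient equation sets a visibly increasing function equal to one. This gives existence, uniqueness, and the upper bound at once, without differentiation.
2. For a fixed discount rate, the value of the candidate control is an elementary Laplace transform. Both equations of the extended HJB system are averages of one identity for this transform, so no coefficient matching or separate identification of the value is needed.
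3. The gain from a deviation is bounded by one explicit integral. This replaces the three limits and does not use the HJB system.

The argument also covers two points that the estimates in [1] do not reach. It proves uniqueness of the coefficient on the whole positive half-line, whereas Step 1 of [1] works below the stated upper bound. It also proves integrability of the coefficient when there is no growth and the discount is not integrable, in which case the bound (77) of [1] is infinite.

The model, the solution formulae, and the theorem are due to [1]. The decomposition by discount rate comes from [4,5]. Comparing two controls through a tangent inequality is a classical device (Mangasarian, 1966)[8]. We also use the inequality $\Delta_{t+s}\ge\Delta_t\Delta_s$ for the discount factor $\Delta$. It is a case of Chebyshev's integral inequality and is the "decreasing impatience" condition that Huang and Nguyen-Huu (2018)[9] exploited for stopping problems. Our contribution is the rearrangement in item 1, the direct estimate in item 3, and the short proof assembled from them. The proof invokes no result from these references.

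## 1.3 Structure of this paper

**Section 2** recalls the population dynamics. **Section 3** defines the index and states the theorem. **Section 4** specializes it to gamma distributions, and **Section 5** gives concluding remarks. The complete proof is in the **Appendix**.

# 2. Long-memory process

Let $p$ be a probability measure on $(0,+\infty)$ describing the decay rates, and write $\langle f\rangle=\int f(r)\,p(\mathrm dr)$. Set $E=L^\infty(p)$ and $\mathbb B=\{f\in E:0\le f\le1\}$. The fraction $x_t(r)\in[0,1]$ of occupied sites with decay rate $r$ satisfies

$$
\frac{\partial x_t(r)}{\partial t}=-r\phi_t(r)x_t(r)+R\,(1-x_t(r)),\qquad x_0\in\mathbb B. \tag{1}
$$

Here, $R\ge0$ is the growth rate, and the control $\phi_t(r)>0$ distorts the decay rate. The benchmark model is $\phi\equiv1$, and the total population is $\langle x_t\rangle$. We usually suppress the argument $r$.

# 3. Environmental index

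## 3.1 Control-theoretic formulation

Let $\mu$ be a probability measure on $(0,+\infty)$ describing the discount rates. As in [1], it has a finite mean throughout. We write

$$
\Delta_t=\int e^{-\delta t}\mu(\mathrm d\delta),\qquad 
\rho_t=-\int\delta e^{-\delta t}\mu(\mathrm d\delta),\qquad 
m=\int\delta\,\mu(\mathrm d\delta)<+\infty. \tag{2}
$$

The uncertainty aversion is a measurable function $\eta(r)>0$, and we set $c(r)=\eta(r)/r$. With the entropy function $\ell(y)=y\ln y-y+1\ge0$, the running payoff and the objective are

$$
h(f,\phi)=\left\langle\left(1-\frac{\ell(\phi)}{c}\right)f\right\rangle,\qquad
\theta(x_0;\phi)=\int_0^{+\infty}\Delta_s\,h(x_s,\phi_s)\,\mathrm ds. \tag{3}
$$

A positive measurable control is *admissible* if (1) has a unique solution, locally absolutely continuous in time for $p$ a.e. $r$, and

$$
\int_0^{+\infty}\Delta_s\langle x_s\rangle\,\mathrm ds<+\infty,\qquad
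\int_0^{+\infty}\Delta_s\left\langle\frac{\ell(\phi_s)}{c}\,x_s\right\rangle\mathrm ds<+\infty. \tag{4}
$$

Controls may depend on time and on the current state; we write $\phi_s$ for the value along the trajectory. This class contains that of [1], where trajectories are continuously differentiable.

***Definition 1***

*Let $\hat\phi$ be an admissible Markovian control. Given an admissible $\phi$ and $\varepsilon>0$, let $\phi_\varepsilon$ follow $\phi$ on $[0,\varepsilon)$ and $\hat\phi$ afterwards. We call $\hat\phi$ an equilibrium control if*

$$
\liminf_{\varepsilon\to+0}\frac{\theta(x_0;\hat\phi)-\theta(x_0;\phi_\varepsilon)}{\varepsilon}\ge0 \tag{5}
$$

*for every such $\phi$ and every $x_0\in\mathbb B$. Its value function, the environmental index, is $V=\theta(\cdot\,;\hat\phi)$.*

## 3.2 Extended HJB system

For a functional $F$ on $E$, let $F_f$ denote its Gateaux derivative, represented as a density with respect to $p$. In particular, $F(f)=\langle af\rangle+b$ has $F_f=a$. Define

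$$
L^\phi F(f)=\big\langle\big(R(1-f)-r\phi f\big)F_f\big\rangle. \tag{6}
$$

The extended HJB system for $\Phi$ and $\Psi_t$ is

$$
\sup_{\phi>0}\big\{L^\phi\Phi(f)+h(f,\phi)\big\}+\Psi_0(f)=0, \tag{7}
$$

$$
\frac{\partial\Psi_t(f)}{\partial t}+L^{\phi^*}\Psi_t(f)+\rho_t\,h(f,\phi^*)=0,\qquad \lim_{t\to+\infty}\Psi_t(f)=0, \tag{8}
$$

where the supremum is attained at

$$
\phi^*=\exp(-\eta\,\Phi_f). \tag{9}
$$

***Remark 1*** The system is written in [1] for all $f\in E$. The supremum must, however, be restricted to $f\ge0$, which includes every population state. Indeed, $\ell$ is superlinear, so the supremum is $+\infty$ if $f<0$ on a set of positive measure. We prove (7) for all nonnegative $f\in E$. We prove (8), and also (7) with $\phi^*$ inserted in place of the supremum, for all $f\in E$.

## 3.3 Proper solution

The solution has the affine form

$$
\Phi(f)=\langle Af\rangle+B,\qquad
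\Psi_t(f)=\int\big\{\langle C(\cdot,\delta)f\rangle+D(\delta)\big\}e^{-\delta t}\mu(\mathrm d\delta). \tag{10}
$$

Parts (a)–(c) below are Proposition 1 of Yoshioka and Hamagami (2026)[1]. Part (d) is a byproduct of our proof.

***Proposition 1***

*Assume that $m<+\infty$, that for some constant $\bar c$*

$$
0<c(r)<\bar c<1\quad\text{for $p$ a.e. } r, \tag{11}
$$

*and that*

$$
\iint\frac{\mu(\mathrm d\delta)\,p(\mathrm dr)}{\delta+r}<+\infty\ \text{ if } R=0,\qquad
\int\frac{\mu(\mathrm d\delta)}{\delta}<+\infty\ \text{ if } R>0. \tag{12}
$$

*(a) For $p$ a.e. $r$, the equation*

$$
A=\left(1-\frac{1-(1+\eta A)e^{-\eta A}}{c}\right)\int\frac{\mu(\mathrm d\delta)}{\delta+R+re^{-\eta A}} \tag{13}
$$

*has exactly one positive solution $A(r)$. It is measurable in $r$ and satisfies*

$$
0<A<-\frac1\eta\ln(1-c). \tag{14}
$$

*(b) Set*

$$
u=e^{-\eta A},\qquad k=R+ru,\qquad H=1-\frac{\ell(u)}{c}=1-\frac{1-(1+\eta A)e^{-\eta A}}{c}, \tag{15}
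$$

$$
B=\left\langle\int\frac{RH}{\delta(\delta+k)}\,\mu(\mathrm d\delta)\right\rangle,\qquad
C(r,\delta)=-\frac{\delta H}{\delta+k},\qquad
D(\delta)=\frac R\delta\langle C(\cdot,\delta)\rangle. \tag{16}
$$

*Then $\langle A\rangle$ and $B$ are finite, $C$ and $D$ are bounded, and (10) solves (7)–(9), in the sense of Remark 1, with $\phi^*=u$.*

*(c) The control $\phi^*=u$ is an equilibrium control, and its value function is $V(x_0)=\Phi(x_0)$ for all $x_0\in\mathbb B$.*

*(d) For every $x_0\in\mathbb B$, every admissible $\phi$, and every $\varepsilon>0$, the control $\phi_\varepsilon$ that switches from $\phi$ to $\phi^*$ at time $\varepsilon$ is admissible, and*

$$
\theta(x_0;\phi_\varepsilon)-\theta(x_0;\phi^*)\le\int_0^\varepsilon(1-\Delta_t)\,\mathrm dt\le\frac{m\varepsilon^2}{2}. \tag{17}
$$

***Remark 2*** As in Definition 1 of [1] and the proof given there, $V$ is the value of the equilibrium $\phi^*$. The uniqueness assertion concerns the coefficient $A$; we do not claim that no other Markovian equilibrium exists.

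# 4. Application

The algae study in [1] takes $c\in(0,1)$ constant and lets $p$ and $\mu$ be gamma distributions with shapes $\alpha_r,\alpha_\delta$ and scales $\beta_r,\beta_\delta$. Then $\Delta_t=(1+\beta_\delta t)^{-\alpha_\delta}$ and $m=\alpha_\delta\beta_\delta$. The two integrals in (12) equal

$$
\int_0^{+\infty}(1+\beta_rt)^{-\alpha_r}\Delta_t\,\mathrm dt\qquad\text{and}\qquad\int_0^{+\infty}\Delta_t\,\mathrm dt .
$$

We thus recover the conditions found in [1], namely $\alpha_r+\alpha_\delta>1$ for $R=0$ and $\alpha_\delta>1$ for $R>0$.

For $\alpha_\delta=1.25$ and $\beta_\delta=0.01$ (1/day), the estimate (17) shows that no admissible deviation lasting one day raises the objective by more than $0.00625$ (day). For comparison, the values of $B\le V$ computed in [1] for this discount and $R=0.02$ (1/day) exceed $53$ (day). In addition, the monotone equation (18) below allows $A$ to be computed by bisection on the interval in (14).

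# 5. Conclusion

Under the assumptions of [1], the semi-explicit formula for the environmental index follows from a monotone scalar equation, a Laplace transform, and a direct comparison of two trajectories. The comparison also bounds the gain from a short deviation, uniformly over admissible controls and initial states. The argument depends on the dynamics and payoff being affine in the population, and nonlinear models would need further ideas.

# Appendix

## A1. Proofs

***Proof of Proposition 1***

Pointwise statements in $r$ are understood for $p$ a.e. $r$.

**Step 1: The coefficient $A$**

Fix $r$, put $z=\eta A$, and define

$$
q(z)=\int\frac{r}{r+(\delta+R)e^{z}}\,\mu(\mathrm d\delta)\in(0,1).
$$

This function is continuous and decreasing. The integral in (13) equals $e^zq(z)/r$, so multiplying (13) by $\eta$ gives $z=q(z)\{1+z-(1-c)e^z\}$. Equivalently,

$$
G(z):=z\left(\frac1{q(z)}-1\right)+(1-c)e^z=1. \tag{18}
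$$

On $[0,+\infty)$, the first term is a product of nonnegative increasing functions, and the second increases strictly to $+\infty$. Because $G$ is continuous and $G(0)=1-c<1$, there is exactly one positive root. At this root the first term is positive, so $(1-c)e^z<1$, which is (14). The root is measurable in $r$ because, for $a>0$, it is less than $a$ exactly when $G(a)>1$. This proves (a).

We record the consequences needed below. Equation (13) reads

$$
A=H\int\frac{\mu(\mathrm d\delta)}{\delta+k}=H\int_0^{+\infty}\Delta_se^{-ks}\,\mathrm ds. \tag{19}
$$

Since $A>0$ and $\ell\ge0$, we have $0<H\le1$. By (11) and (14), we have $u>1-\bar c$. Finally, $\ell$ is convex with $\ell'(u)=\ln u=-\eta A$, so its tangent line at $u$ gives

$$
1-\frac{\ell(y)}{c}\le H+rA(y-u)\qquad(y>0), \tag{20}
$$

with equality at $y=u$.

**Step 2: The value of the control $u$**

Under the control $u$, the state starting at $f\in\mathbb B$ is $x_s^*=R/k+(f-R/k)e^{-ks}$. Hence

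$$
\int_0^{+\infty}e^{-\delta s}x^*_s\,\mathrm ds=\frac{f+R/\delta}{\delta+k}. \tag{21}
$$

This quantity is at most $1/\delta$ because $x^*\le1$. If $R=0$, it is also at most $1/\{(1-\bar c)(\delta+r)\}$. By (12), it is therefore $p\times\mu$ integrable, which is the first condition in (4). The second condition follows because $\ell(u)/c=1-H\le1$. Thus $u$ is admissible.

For $f\in E$, define

$$
W_\delta(f)=\left\langle H\,\frac{f+R/\delta}{\delta+k}\right\rangle .
$$

For $f\in\mathbb B$, Tonelli's theorem, (21), (19), and (16) give

$$
\theta(f;u)=\int W_\delta(f)\,\mu(\mathrm d\delta)=\langle Af\rangle+B=\Phi(f). \tag{22}
$$

Taking $f\equiv1$ shows that $\langle A\rangle+B<+\infty$. Consequently, $\Phi=\int W_\delta\,\mu(\mathrm d\delta)$ on all of $E$. Also, $|C|\le1$ and $|D|\le1$ by (16), since $H\le1$ and $R\le k$.

**Step 3: The extended HJB system**

By (16), the second functional in (10) is $\Psi_t=-\int\delta e^{-\delta t}W_\delta\,\mu(\mathrm d\delta)$. For every $f\in E$,

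$$
\delta W_\delta(f)-L^uW_\delta(f)
=\left\langle H\,\frac{\delta f+R}{\delta+k}\right\rangle-\left\langle H\,\frac{R-kf}{\delta+k}\right\rangle
=\langle Hf\rangle=h(f,u). \tag{23}
$$

Both fractions are bounded in absolute value by $1+\|f\|_\infty$. Together with $m<+\infty$, this justifies Fubini's theorem and differentiation under the integral sign in what follows. It also gives $\Psi_t(f)\to0$ as $t\to+\infty$ by dominated convergence.

Integrating (23) against $\mu(\mathrm d\delta)$ and against $\delta e^{-\delta t}\mu(\mathrm d\delta)$ yields, respectively,

$$
-\Psi_0(f)-L^u\Phi(f)=h(f,u),\qquad
\frac{\partial\Psi_t(f)}{\partial t}+L^u\Psi_t(f)=-\rho_t\,h(f,u).
$$

These are (7), with $u$ inserted in place of the supremum, and (8). Since $\Phi_f=A$, the control in (9) is $u$. It attains the supremum for $f\ge0$, by (20) applied to

$$
L^\phi\Phi(f)+h(f,\phi)=\left\langle R(1-f)A+f\left(1-\frac{\ell(\phi)}{c}-rA\phi\right)\right\rangle.
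$$

This proves (b).

**Step 4: The equilibrium condition**

Fix $x_0\in\mathbb B$, an admissible $\phi$, and $\varepsilon>0$. Write $\psi=\phi_\varepsilon$, and let $x$ and $x^*$ be the states driven from $x_0$ by $\psi$ and $u$. The control $\psi$ is admissible: on $[0,\varepsilon)$ it agrees with $\phi$, and afterwards Step 2 applies from the state $x_\varepsilon$ because $\Delta_{\varepsilon+s}\le\Delta_s$.

Fix $r$ and put $g_t=r(u-\psi_t)x_t$. Then $g_t\le ru\le k$, and $g_t=0$ for $t\ge\varepsilon$. Equation (1) becomes $\partial_tx_t=R-kx_t+g_t$. Hence $g$ is integrable in time, and

$$
x_s-x^*_s=\int_0^se^{-k(s-t)}g_t\,\mathrm dt. \tag{24}
$$

By (20), we have $(1-\ell(\psi_s)/c)\,x_s\le Hx_s-Ag_s$. Using (24), Fubini's theorem, and (19), the gain at the decay rate $r$ therefore satisfies

$$
\begin{aligned}
\int_0^{+\infty}\Delta_s\left\{\left(1-\frac{\ell(\psi_s)}{c}\right)x_s-Hx^*_s\right\}\mathrm ds
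&\le\int_0^{+\infty}\Delta_s\big\{H(x_s-x^*_s)-Ag_s\big\}\,\mathrm ds\\
&=\int_0^\varepsilon g_t\left[H\int_0^{+\infty}(\Delta_{t+s}-\Delta_t\Delta_s)\,e^{-ks}\,\mathrm ds\right]\mathrm dt .
\end{aligned} \tag{25}
$$

Now

$$
0\le\Delta_{t+s}-\Delta_t\Delta_s\le1-\Delta_t. \tag{26}
$$

The lower bound holds because the middle expression equals

$$
\frac12\iint(e^{-\delta t}-e^{-\delta't})(e^{-\delta s}-e^{-\delta's})\,\mu(\mathrm d\delta)\mu(\mathrm d\delta'),
$$

in which the two factors have the same sign. The upper bound follows from $\Delta_{t+s}\le\Delta_s\le1$.

The square bracket in (25) thus lies in $[0,(1-\Delta_t)/k]$. Because $g_t\le k$, the gain at rate $r$ is at most $\int_0^\varepsilon(1-\Delta_t)\,\mathrm dt$. Integrating with respect to $p$, which (4) permits, and using $1-\Delta_t\le mt$, we obtain (17). This proves (d). Dividing (17) by $\varepsilon$ gives (5), so $u$ is an equilibrium control, and its value is $\Phi$ by (22). This proves (c). □

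**References**

[1] Yoshioka, H., & Hamagami, K. (2026). Tractable infinite-dimensional model for long-term environmental impact assessment of long-memory decay processes. arXiv:2603.03713.

[2] Ekeland, I., & Lazrak, A. (2010). The golden rule when preferences are time inconsistent. Mathematics and Financial Economics, 4(1), 29-55.

[3] Björk, T., Khapko, M., & Murgoci, A. (2021). Time-Inconsistent Control Theory with Finance Applications. Springer.

[4] Ebert, S., Wei, W., & Zhou, X. Y. (2020). Weighted discounting—on group diversity, time-inconsistency, and consequences for investment. Journal of Economic Theory, 189, 105089.

[5] Wei, P., & Wei, W. (2024). Irreversible investment under weighted discounting: effects of decreasing impatience. arXiv:2409.01478.

[6] Huang, Y.-J., & Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. Mathematics of Operations Research, 46(2), 428-451. arXiv:1809.09243.

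[7] Mbodji, O., & Pirvu, T. A. (2025). Portfolio time consistency and utility weighted discount rates. Mathematics and Financial Economics, 19, 261-291.

[8] Mangasarian, O. L. (1966). Sufficient conditions for the optimal control of nonlinear systems. SIAM Journal on Control, 4(1), 139-152.

[9] Huang, Y.-J., & Nguyen-Huu, A. (2018). Time-consistent stopping under decreasing impatience. Finance and Stochastics, 22(1), 69-95. arXiv:1502.03998.
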